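# Convex Learning with Arbitrary Sampling: How Much Independence Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a convex Lipschitz loss can be minimized, in unbounded dimension, from dependent samples. With $N$ independent samples, learning is no harder than estimating a mean: both have error $N^{-1/2}$. Means remain this easy under pairwise independence, or along a Markov chain with constant spectral gap. The known dimension-free guarantees for learning, however, require independence or pay for the mixing time. We determine the optimal rates. From $N$ pairwise independent samples, the worst-case excess risk is $\Theta(N^{-1/4})$. If the samples come in $K$ independent batches, the optimal exponent is $(1-2^{-K})/2$, so about $\log_2\log_2N$ batches are necessary and sufficient for the classical rate. For a single Markov trajectory, we improve the standard rate $\sqrt{t_{\rm mix}/N}$ to $\sqrt{t_{\rm rel}/N}$, where $t_{\rm rel}$ is the relaxation time. This needs a trajectory of length of order $t_{\rm mix}\log\log(N/t_{\rm rel})$, which we prove to be necessary. Our lower bounds hold for all learners.

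## 1. Introduction

The subject of this paper is the learning problem

$$\min_{x\in\mathbb R^d}\ P(x):=f(x)+\psi(x),\qquad f(x):=\sum_{i=1}^n\lambda_if_i(x).\tag{1}$$

Here $\lambda$ is a probability distribution on a population $[n]$, and each loss $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz in the Euclidean norm. The regularizer $\psi$ is proper, closed and convex; the main example is the indicator of a ball of radius $D$. We assume that a minimizer $x^*$ exists and write $P^*:=P(x^*)$.

A random sample of indices is drawn from a law that does not depend on the losses. A *learner* knows this law, $\lambda$ and $\psi$. It sees the sample and the entire function $f_i$ for each sampled $i$, and returns a possibly random point $\hat x$. Its *risk* is $\mathbb E[P(\hat x)]-P^*$. We seek guarantees that depend on neither $n$ nor $d$.

### 1.1 Learning and mean estimation

With $N$ independent draws from $\lambda$, the optimal risk is of order $GD/\sqrt N$ (Nemirovski & Yudin, 1983). This is already the optimal risk for linear losses, for which learning amounts to estimating a mean. The agreement is not explained by uniform convergence, which fails in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016). The proofs use martingales or replace-one stability, and so use independence throughout.

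Mean estimation needs much less, since the mean squared error of an average depends only on pairwise marginals. Chen et al. (2020) studied mean estimation for worst-case data under an arbitrary known sampling, and asked which collection processes permit accurate estimation or learning. Mean estimation in this setting was developed further by Brown-Cohen (2021) and Aronow & Lopatto (2026).

### 1.2 Dependent samples: what is known and what is not

Chen et al. (2020) extend their results to least squares, with a bound that grows with $d$. For smooth and strongly convex problems, Scaman et al. (2023) tie the risk to the error of gradient estimation. Neither result gives a dimension-free rate for (1).

For Markov samples, ergodic mirror descent has risk $O(GD\sqrt{t_{\rm mix}/N})$, and this is optimal in terms of the mixing time alone (Duchi et al., 2012). Dorfman & Levy (2022) attain it, up to logarithms, without knowing $t_{\rm mix}$. Means, in contrast, can be estimated with error $O(\sqrt{t_{\rm rel}/N})$, and the relaxation time can be far smaller. On a bounded-degree expander, $t_{\rm rel}=O(1)$ while $t_{\rm mix}=\Omega(\log n)$. For the square loss, Ziemann et al. (2024) move the mixing time into a burn-in condition, under moment and metric entropy assumptions on the hypothesis class.

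To our knowledge, the following question was open. *If a sampling estimates every bounded mean to accuracy $\varepsilon$, what is the best dimension-free risk for (1), and how much independence brings it down to $O(\varepsilon)$?*

### 1.3 Contributions

Throughout, let

$$a_K:=\tfrac12\left(1-2^{-K}\right),\qquad\text{so that}\quad a_1=\tfrac14,\ \ a_2=\tfrac38,\ \ a_3=\tfrac7{16}.$$

| Sample | Risk for $G=D=1$ | Result |
|---|---|---|
| $K$ independent batches, arbitrary samplings of accuracies $\varepsilon_k$ | $O\big(\prod_k\varepsilon_k^{2^{-k}}\big)$ | 3.1 |
| $N$ pairwise independent draws | $\Theta(N^{-1/4})$ | 3.2, 3.3 |
| The same, in $K$ independent batches of the best sizes | $O(N^{-a_K})$ and $\Omega((KN)^{-a_K})$ | 3.2, 3.3 |
| Markov trajectory, $N\gtrsim\tau\log\log(N/T)$ | $\Theta(\sqrt{T/N})$ | 4.1, 4.2 |
| Markov trajectory, $N/\tau\to\nu\notin\mathbb Z$ | $\Theta((T/N)^{a_{\lceil\nu\rceil}})$ | 4.1, 4.2 |

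*Table 1. Worst-case risk of the best learner. The numbers $T$ and $\tau$ bound the relaxation and mixing times. The Markov lower bounds assume that $\tau/(T\log N)$ is large.*

**Arbitrary sampling.** We give a dimension-free guarantee for any $K$ independent batches, with arbitrary dependence inside each batch. All we require is that each batch estimates means with nonnegative weights.

**Matching lower bounds.** Our main technical contribution is a construction showing that the exponent $a_K$ is optimal for every $K$. It applies to learners with unlimited computation, even when all losses share a minimizer. In particular, convex learning can be quadratically harder than mean estimation.

**Markov case.** We replace the mixing time by the relaxation time in the rate, for reversible and nonreversible chains alike. We also find, up to a constant factor, the trajectory length at which this becomes possible.

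### 1.4 Brief review of related techniques

Our algorithm is a minibatch proximal point method (Wang et al., 2017). Shrinking the stepsize to localize the solution is due to Feldman et al. (2020) and Davis et al. (2021). Comparing each step with its population counterpart appears in the latter work and in Asi et al. (2024). Foster et al. (2019) bound the distance between the two by a gradient variance, as we do. The squaring schedule has analogues in batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). The blocking argument in Section 4 is classical (Yu, 1994).

Losses that penalize directions missed by the sample were used against empirical risk minimization by Shalev-Shwartz et al. (2009) and Feldman (2016). We nest such penalties to depth $K$, in a way that defeats every learner.

## 2. The Algorithm

### 2.1 Samplings and weights

**Definition 2.1 (Weighted sampling).** A *weighted sampling* is a random pair $(S,\theta)$ with $S\subseteq[n]$, $\theta\in\mathbb R^n_+$, and $\theta_i=0$ for $i\notin S$. It has *accuracy* $\varepsilon\in(0,1]$ if

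$$\mathbb E\Big\|\sum_{i=1}^n(\theta_i-\lambda_i)v_i\Big\|^2\le\varepsilon^2\tag{2}$$

for all fixed vectors $v_1,\dots,v_n$ in the unit ball of any Euclidean space.

The weights may depend on the whole sample, as do the bias-correcting random vectors of Qian et al. (2019) and the semilinear estimators of Chen et al. (2020). We do not require unbiasedness. The supremum of the left side of (2) is at most $\pi/2$ times its supremum over scalars $v_i\in[-1,1]$ (Chen et al., 2020, Proposition 1). Thus (2) says no more than that bounded means can be estimated with these weights.

For example, the empirical distribution of $N$ pairwise independent draws from $\lambda$ has accuracy $N^{-1/2}$. The empty sample, with $\theta=0$, has accuracy $1$.

### 2.2 Prox-AS

Condition (2) controls the gradient error only at points chosen independently of the sample. We therefore take one proximal step per batch, and apply (2) at the point that the same step would reach with the true loss $f$.

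> **Algorithm 1: Proximal point with arbitrary sampling (Prox-AS)**
>
> **Parameters:** independent weighted samplings $(S_k,\theta^k)$ and stepsizes $\alpha_k>0$, for $k\in[K]$
>
> **Initialization:** $x^0\in\mathbb R^d$
>
> **for** $k=1,\dots,K$ **do**
>
> $$x^k=\arg\min_x\Big\{\sum_{i\in S_k}\theta^k_if_i(x)+\psi(x)+\frac1{2\alpha_k}\|x-x^{k-1}\|^2\Big\}$$
>
> **Output:** $x^K$

Let batch $k$ have accuracy $\varepsilon_k$. Starting from $D_0:=D$, define

$$\rho:=\prod_{k=1}^K(2^{k-1}\varepsilon_k)^{2^{-k}},\qquad\alpha_k:=\frac{2^{k-1}D_{k-1}^2}{\rho GD},\qquad D_k:=\alpha_kG\varepsilon_k.\tag{3}$$

The radius $D_k$ will bound the distance from $x^k$ to a point of small excess loss. Each radius is proportional to the square of the previous one.

## 3. Analysis for Independent Batches

All proofs not given here are in the supplementary material.

### 3.1 Main result

**Theorem 3.1.** Let $(S_k,\theta^k)$, $k\in[K]$, be arbitrary independent weighted samplings with accuracies $\varepsilon_k$. Put $\mathcal E:=\prod_{k=1}^K\varepsilon_k^{2^{-k}}$.

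(i) Suppose that $x^0$ is independent of the samplings and $\mathbb E\|x^0-x^*\|^2\le D^2$. With the stepsizes (3),
$$\mathbb E[P(x^K)]-P^*\le8GD\,\mathcal E.$$

(ii) Suppose that $\psi$ is $\mu$-strongly convex. Take $\alpha_1=\infty$, and apply (3) to the remaining $K-1$ batches with $D=G\varepsilon_1/\mu$. Then
$$\mathbb E[P(x^K)]-P^*\le8G^2\mathcal E^2/\mu.$$

For a common accuracy $\varepsilon$, part (i) gives order $\varepsilon^{1/2}$ from one batch, $\varepsilon^{3/4}$ from two, and $\varepsilon$ from $\log_2\log_2(1/\varepsilon)$ batches.

### 3.2 Choosing the batch sizes

Early batches have the largest exponents in $\mathcal E$, so they should be the largest.

**Corollary 3.2.** Suppose that a batch of size $b\ge1$ has accuracy $\min\{1,\sqrt{c/b}\}$, where $c\ge1$. Given a total budget $N\ge1$, take batch sizes $N_k=\lfloor2^{-k}N\rfloor$. Then
$$\mathcal E\le2^{3/2}(c/N)^{a_K}.$$
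In particular, for pairwise independent draws within each batch, the two bounds of Theorem 3.1 are at most $23\,GD\,N^{-a_K}$ and $64\,(G^2/\mu)\,N^{-2a_K}$.

Indeed, $\varepsilon_k^2\le2^{k+1}c/N$ for every $k$, including those with $N_k=0$, and $\sum_{k\ge1}(k+1)2^{-k}=3$.

### 3.3 Optimality of the exponent

A learner could pool the batches, revisit them, or use one to test another. None of this improves the exponent.

**Theorem 3.3.** Let $1\le K\le N$, and let $N_1,\dots,N_K$ be nonnegative integers with sum at most $N$. There exist a population with uniform $\lambda$, a dimension $d\le2(128KN^2)^K$, and $K$ independent batches, the $k$th consisting of $N_k$ pairwise independent draws from $\lambda$, with the following properties for all $G,D,\mu>0$.

(i) Let $\psi$ be the indicator of $\{\|x\|\le D\}$. For every learner, there are convex $G$-Lipschitz losses on which its risk is at least
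$$\tfrac1{80}\,GD\,(KN)^{-a_K}.$$

(ii) Let $\psi=\frac\mu2\|\cdot\|^2$. For every learner, there are convex $G$-Lipschitz losses on which its risk is at least
$$\tfrac1{12800}\,(G^2/\mu)\,(KN)^{-2a_K}.$$

For fixed $K$, both parts match Corollary 3.2 up to constants. They also determine how many batches the classical rate requires. By part (i), a risk of $O(GD/\sqrt N)$ forces $N^{2^{-K-1}}=O(\sqrt K)$, and hence
$$K\ge(1-o(1))\log_2\log_2N.$$
By Corollary 3.2, $K=\lceil\log_2\log_2N\rceil$ suffices.

The construction has $K+1$ levels. A batch observes the direction of $x^*$ mixed with noise from level 1. Most of the population penalizes movement along this noise, but the batch that produced it cannot see the penalty. A second batch sees the penalty, mixed with noise from level 2. That noise carries a penalty which neither batch sees, and so on. Each new batch uncovers only one level.

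### 3.4 Smooth losses

The gap between learning and mean estimation persists for smooth losses.

**Proposition 3.4.** Let $\psi$ be the indicator of the unit ball, and let the losses be convex, $1$-Lipschitz and $1$-smooth. From any $N$ pairwise independent draws, one step of Algorithm 1 with $x^0=0$ and $\alpha_1=N^{1/3}$ has risk at most $2N^{-1/3}$. For some such draws, every learner has worst-case risk at least $N^{-1/3}/32$.

## 4. Analysis in the Markov Case

### 4.1 Assumptions

The sample is now a stationary trajectory $Z_1,\dots,Z_N$ of an irreducible chain with transition matrix $\mathbf W$ and stationary law $\lambda$. The function $\psi$ is the indicator of a nonempty closed convex subset of $\{\|x\|\le D\}$. Define

$$t_{\rm mix}:=\min\Big\{t:\ \max_i\|\mathbf W^t(i,\cdot)-\lambda\|_{\rm TV}\le\tfrac1N\Big\},\qquad t_{\rm rel}:=\max_{u\ne0,\ \sum_i\lambda_iu_i=0}\frac{\|u\|_{L^2(\lambda)}}{\|(\mathbf I-\mathbf W)u\|_{L^2(\lambda)}}.$$

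For reversible chains, $t_{\rm rel}$ is the inverse of the usual spectral gap. The general definition is due to Chatterjee (2023), who shows that it governs the convergence of empirical averages and is at most a constant times the mixing time.

### 4.2 A rate governed by the relaxation time

**Theorem 4.1.** Let $T\ge\max\{1,t_{\rm rel}\}$, let $\tau\ge t_{\rm mix}$ be an integer, and let $K\ge1$ satisfy $N_0:=N-(K-1)\tau\ge1$. Cut the trajectory into blocks of lengths $\lfloor2^{-k}N_0\rfloor$, $k\in[K]$, discarding $\tau$ samples between consecutive blocks. Run Algorithm 1 from $x^0=0$ on their empirical distributions, using (3) with the accuracies of Lemma C.1. Then

$$\mathbb E[P(x^K)]-P^*\le91\,GD\Big(\frac T{N_0}\Big)^{a_K}+\frac{2GD(K-1)}N.\tag{4}$$

In particular, if $N\ge4T$, $K=\lceil\log_2\log_2(N/T)\rceil$ and $N\ge2K\tau$, then

$$\mathbb E[P(x^K)]-P^*\le184\,GD\sqrt{T/N}.\tag{5}$$

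### 4.3 The burn-in is necessary

**Theorem 4.2.** Let $\delta\in(0,1)$, $2\le T\le N$ and $1\le K\le N$. Let the integer $\tau$ satisfy
$$\tau\ge16\,\delta^{-2}\,T\ln(8N),\qquad N\le(1-\delta)K\tau.$$
Let $\psi$ be the indicator of $\{\|x\|\le D\}$. There exist a reversible chain with $t_{\rm rel}=T$ and $t_{\rm mix}\le\tau$, and a dimension $d$, such that every learner has risk at least
$$\tfrac1{83}\,GD\,(T/N)^{a_K}$$
on some convex $G$-Lipschitz losses.

Take $\delta=\frac12$ and $K=\lceil2N/\tau\rceil$. The theorem shows that the rate (5) is optimal. It also shows that attaining this rate requires $(N/T)^{2^{-K-1}}=O(1)$, that is,
$$N=\Omega\big(\tau\log\log(N/T)\big).$$

For shorter trajectories, the exponent is a staircase. Suppose that $N/\tau$ tends to a positive noninteger $\nu$, with $T\ge2$ and $T\log N=o(\tau)$. Apply both theorems with $K=\lceil\nu\rceil$ and a small fixed $\delta$. The optimal worst-case risk is then
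$$\Theta\big(GD\,(T/N)^{a_{\lceil\nu\rceil}}\big),$$
with constants depending only on $\nu$. Each further mixing time halves the distance of the exponent from $\frac12$.

### 4.4 Prox-AS vs ergodic mirror descent

After the burn-in, (5) improves the bound of Duchi et al. (2012) by a factor of order $\sqrt{t_{\rm mix}/t_{\rm rel}}$. When $N$ is a bounded multiple of $t_{\rm mix}$, their bound is of order $GD$, whereas ours tends to zero whenever $t_{\rm rel}=o(N)$. There is no conflict with their lower bound, which constrains only the mixing time. The gain has a computational price: Prox-AS stores each block and solves a strongly convex problem on it.

**Remark 4.3 (Scope).** Our lower bounds concern the worst sampling in each class, not every sampling, and the Markov examples have very large $n$ and $d$. We leave open the case of signed weights, smooth losses with $K\ge2$, and the remaining factor of at most $O(\sqrt K)$ between Corollary 3.2 and Theorem 3.3(i).

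---

# SUPPLEMENTARY MATERIAL

## A. Upper Bound: Proof of Theorem 3.1

### A.1 A lemma

**Lemma A.1.** Let $\psi$ be $\mu$-strongly convex with $\mu\ge0$, let $\alpha\in(0,\infty]$, and suppose that $\sigma:=\mu+1/\alpha>0$. Fix $w\in\mathbb R^d$ and put $r:=\|\cdot-w\|^2/(2\alpha)$. Let $(S,\theta)$ have accuracy $\varepsilon$, and define
$$\hat f:=\sum_i\theta_if_i,\qquad x:=\arg\min(\hat f+\psi+r),\qquad y:=\arg\min(f+\psi+r).$$
Then, for every $u\in\mathbb R^d$:

(a) $P(y)\le P(u)+r(u)$;

(b) $\mathbb E\|x-y\|^2\le G^2\varepsilon^2/\sigma^2$;

(c) $\mathbb E[P(x)]\le P(u)+r(u)+3G^2\varepsilon/\sigma$.

*Proof.* By definition, $P(y)+r(y)\le P(u)+r(u)$. This gives (a).

The $f_i$ are finite everywhere, so the subdifferential sum rule applies. Hence there are $g_i\in\partial f_i(y)$ such that $g:=\sum_i\lambda_ig_i$ satisfies $-g\in\partial(\psi+r)(y)$. These vectors are deterministic and have norm at most $G$. Put $\hat g:=\sum_i\theta_ig_i$ and $\xi:=\hat g-g$. By (2), $\mathbb E\|\xi\|^2\le G^2\varepsilon^2$.

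Since $\theta\ge0$, the function $\hat f$ is convex and $\hat g\in\partial\hat f(y)$. The $\sigma$-strongly convex function $\hat f+\psi+r$ therefore has subgradient $\xi$ at $y$ and subgradient $0$ at $x$. Strong monotonicity gives $\|x-y\|\le\|\xi\|/\sigma$, which proves (b).

By the optimality of $x$,
$$\psi(x)+r(x)-\psi(y)-r(y)\le\hat f(y)-\hat f(x)\le\langle\hat g,y-x\rangle.\tag{6}$$
Add $f(x)-f(y)\le G\|x-y\|$, and use $\|\hat g\|\le G+\|\xi\|$ and $r(x)\ge0$. This gives
$$P(x)\le P(y)+r(y)+(2G+\|\xi\|)\|\xi\|/\sigma.$$
The last term has expectation at most $G^2(2\varepsilon+\varepsilon^2)/\sigma\le3G^2\varepsilon/\sigma$, which proves (c). ∎

### A.2 Proof of Theorem 3.1

(i) Put $y^0:=x^*$, and let $y^k$ minimize $P+\|\cdot-x^{k-1}\|^2/(2\alpha_k)$. Batch $k$ is independent of $(x^{k-1},y^{k-1})$. We may thus apply Lemma A.1 conditionally, with $\mu=0$, $w=x^{k-1}$ and $u=y^{k-1}$.

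The assumption on $x^0$ and part (b) give $\mathbb E\|x^k-y^k\|^2\le D_k^2$ for $0\le k\le K$. Using part (a) for $k<K$ and part (c) for $k=K$, we obtain
$$\mathbb E[P(x^K)]-P^*\le\sum_{k=1}^K\frac{D_{k-1}^2}{2\alpha_k}+3GD_K\le\rho GD+3GD_K,$$
because the $k$th summand equals $2^{-k}\rho GD$ by (3).

To compute $D_K$, put $\omega_k:=D_k/(\rho D)$. Then $\omega_0=1/\rho$ and $\omega_k=2^{k-1}\varepsilon_k\omega_{k-1}^2$. Consequently,
$$\omega_K^{2^{-K}}=\omega_0\prod_{k=1}^K(2^{k-1}\varepsilon_k)^{2^{-k}}=1.$$
So $D_K=\rho D$, and the risk is at most $4\rho GD$. Finally, $\sum_{k\ge1}(k-1)2^{-k}=1$ gives $\rho\le2\mathcal E$.

(ii) In the first step, Lemma A.1 applies with $r=0$, $\sigma=\mu$ and $y=x^*$. If $K=1$, part (c) bounds the risk by $3G^2\varepsilon_1/\mu=3G^2\mathcal E^2/\mu$.

If $K\ge2$, part (b) gives $\mathbb E\|x^1-x^*\|^2\le(G\varepsilon_1/\mu)^2$. Applying (i) to the remaining batches bounds the risk by
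$$\frac{8G^2\varepsilon_1}\mu\prod_{k=2}^K\varepsilon_k^{2^{-(k-1)}}=\frac{8G^2\mathcal E^2}\mu.\qquad∎$$

## B. Lower Bounds: Proofs of Theorem 3.3 and Proposition 3.4

### B.1 The construction

We first isolate the property of a sample that makes learning hard.

**Definition B.1.** Fix $K\ge1$. A *feature system* consists of a $\lambda$-preserving involution $i\mapsto-i$ of the population, a finite set $J$, and, for each $i$, a unit vector $\phi_i\in H:=\mathbb R^J$ and a diagonal $0/1$ matrix $\mathbf Q_i$ acting on $H$. We require
$$\phi_{-i}=-\phi_i,\qquad\mathbf Q_{-i}=\mathbf Q_i,\qquad\sum_{i:\,(\mathbf Q_i)_{jj}=0}\lambda_i\le\frac1{2K}\quad\text{for all }j\in J.\tag{7}$$

Let $M\ge1$. A set $C\subseteq[n]$ is *$M$-masked* if there are a partition $C=C_1\cup\dots\cup C_K$, with empty parts allowed, and mutually orthogonal vectors $u_1,\dots,u_K\in H$ such that
$$\sum_k\|u_k\|^2\le M,\qquad\langle\phi_i,u_l\rangle=1_{(k=l)},\qquad\mathbf Q_iu_k=0\tag{8}$$
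for all $k,l\in[K]$ and $i\in C_k$.

Given a feature system, identify $\mathbb R^d$ with $\bigoplus_{t=0}^KH^{\otimes t}$, where $H^{\otimes0}=\mathbb R$. Write its elements as $h=(h_0,\dots,h_K)$, set $h_{K+1}:=0$, and let $e:=(1,0,\dots,0)$. Denote by $h_{t+1}[\phi]\in H^{\otimes t}$ the contraction of the last tensor factor of $h_{t+1}$ with $\phi$.

For parameters $s_0,\dots,s_K\in(0,1]$, define linear maps $\mathbf A_i$ on $\mathbb R^d$ by
$$(\mathbf A_ih)_t:=\mathbf Q_i^{\otimes t}\big(s_th_t+h_{t+1}[\phi_i]\big),\qquad0\le t\le K.\tag{9}$$
Contraction with a unit vector does not increase norms, so $\|\mathbf A_i\|\le2$.

### B.2 Lemmas

The first lemma finds a direction that a masked sample cannot see.

**Lemma B.2.** If $C$ is $M$-masked, there is $\eta\in\mathbb R^d$ such that
$$\eta_0=1,\qquad\|\eta_t\|\le s_0\cdots s_{t-1}M^{t/2}\ \text{ for all }t,\qquad\mathbf A_i\eta=0\ \text{ for all }i\in C.$$

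*Proof.* Let $\Pi_t$ be the set of sequences of $t$ distinct elements of $[K]$. For $\pi\in\Pi_t$, put $u_\pi:=u_{\pi_1}\otimes\dots\otimes u_{\pi_t}$, with the empty product equal to $1$. Define
$$\eta_t:=(-1)^ts_0\cdots s_{t-1}\sum_{\pi\in\Pi_t}u_\pi.$$
The tensors $u_\pi$ are mutually orthogonal, and their squared norms sum to at most $M^t$. This gives the norm bound.

Let $i\in C_k$. By (8), contraction with $\phi_i$ keeps exactly the sequences that end in $k$. Hence
$$\eta_{t+1}[\phi_i]=(-1)^{t+1}s_0\cdots s_t\sum_{\pi\in\Pi_t:\ k\notin\pi}u_\pi.$$
This also holds for $t=K$, where both sides vanish, because every sequence in $\Pi_K$ contains $k$. Therefore
$$s_t\eta_t+\eta_{t+1}[\phi_i]=(-1)^ts_0\cdots s_t\sum_{\pi\in\Pi_t:\ k\in\pi}u_\pi.$$
Each remaining tensor has a factor $u_k$, so $\mathbf Q_i^{\otimes t}$ maps it to zero. ∎

The next lemma shows that, after a random rotation, the learner gains nothing by moving along $\eta$.

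**Lemma B.3.** Let $\ell_i:\mathbb R^d\to\mathbb R$ be convex functions such that $\ell_i(h)$ depends only on $\mathbf A_ih$. Let $\mathcal X$ be $\mathbb R^d$ or a ball centred at $0$, and suppose that $\Phi:=\sum_i\lambda_i\ell_i$ is bounded below on $\mathcal X$. Let $\mathbf U$ be a Haar-distributed orthogonal matrix, and set $f_i(x):=\ell_i(\mathbf Ux)$.

If $C$ and $\eta$ are as in Lemma B.2, and $\hat x\in\mathcal X$ is a measurable function of $(f_i)_{i\in C}$, then
$$\mathbb E[f(\hat x)]\ge\inf\{\Phi(h):\ h\in\mathcal X,\ \langle h,\eta\rangle=0\}.$$

*Proof.* Let $\mathbf R$ be the reflection in the hyperplane $\eta^\perp$. For $i\in C$ we have $\mathbf A_i\mathbf R=\mathbf A_i$. Replacing $\mathbf U$ by $\mathbf{RU}$ therefore changes neither the observed losses nor $\hat x$. The two matrices have the same law, so by convexity
$$\mathbb E[f(\hat x)]=\tfrac12\,\mathbb E\big[\Phi(\mathbf U\hat x)+\Phi(\mathbf{RU}\hat x)\big]\ge\mathbb E\,\Phi\big(\tfrac12(\mathbf I+\mathbf R)\mathbf U\hat x\big).$$
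The last argument lies in $\mathcal X\cap\eta^\perp$. ∎

Finally, the population as a whole sees every direction.

**Lemma B.4.** For every $h\in\mathbb R^d$,
$$\sum_i\lambda_i\|\mathbf A_ih\|\ge\frac12\Big(\sum_{t=0}^Ks_t^2\|h_t\|^2\Big)^{1/2}.$$

*Proof.* Put $v:=(s_th_t)_{t=0}^K$ and $\mathbf B_i:=\bigoplus_t\mathbf Q_i^{\otimes t}$. By (7) and (9), $\mathbf A_ih+\mathbf A_{-i}h=2\mathbf B_iv$. Hence
$$\sum_i\lambda_i\|\mathbf A_ih\|\ge\Big\|\sum_i\lambda_i\mathbf A_ih\Big\|=\Big\|\sum_i\lambda_i\mathbf B_iv\Big\|.$$
The matrix $\sum_i\lambda_i\mathbf B_i$ is diagonal. By (7) and a union bound, its entries at level $t$ are at least $1-t/(2K)\ge\frac12$. ∎

### B.3 A general lower bound

**Proposition B.5.** Fix a feature system, and suppose that the set $S$ of all sampled indices is $M$-masked with probability at least $\frac12$. Put $\gamma:=M^{-a_K}/20$. In dimension $d=\sum_{t=0}^K|J|^t$, the worst-case risk of every learner over convex $G$-Lipschitz losses is at least

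(i) $GD\gamma$, if $\psi$ is the indicator of $\{\|x\|\le D\}$;

(ii) $G^2\gamma^2/(2\mu)$, if $\psi=\frac\mu2\|\cdot\|^2$.

*Proof.* Choose
$$b:=(2\sqrt M)^{2^{-K}},\qquad s_t:=\frac{b^{2^t}}{2\sqrt M}.$$
Then $\frac12M^{-a_K}\le s_0\le\dots\le s_K=1$. The vector $\eta$ of Lemma B.2 satisfies
$$\frac{\|\eta_t\|}{s_t}\le\frac{2^{-t}b^{2^t-1}}{s_t}=\frac{2^{-t}}{s_0}.\tag{10}$$

Use the random losses of Lemma B.3 with
$$\ell_i(h):=\tfrac G2\|\mathbf A_i(h-De)\|.$$
They are convex, nonnegative and $G$-Lipschitz. All of them vanish at $D\mathbf U^\top e$, a point of norm $D$.

Suppose that $\langle h,\eta\rangle=0$, and put $h':=h-De$. By Cauchy–Schwarz, (10) and Lemma B.4,
$$D=|\langle h',\eta\rangle|\le\frac2{\sqrt3\,s_0}\Big(\sum_ts_t^2\|h'_t\|^2\Big)^{1/2}\le\frac{8\,\Phi(h)}{\sqrt3\,s_0G}.$$
Thus $\Phi(h)\ge\frac{\sqrt3}{16}GDM^{-a_K}\ge2GD\gamma$.

Condition on the sample and on the learner's random seed, both of which are independent of $\mathbf U$. When $S$ is $M$-masked, Lemma B.3 with $\mathcal X=\mathbb R^d$ bounds the conditional expectation of $f(\hat x)$ below by $2GD\gamma$. Otherwise we use $f\ge0$. Hence $\mathbb E[f(\hat x)]\ge GD\gamma$.

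In case (i), $P\ge f$ and $P^*=0$. In case (ii), choose $D=G\gamma/\mu$. Then $P\ge f$ and $P^*\le\mu D^2/2$, so the expected risk is at least
$$GD\gamma-\tfrac12\mu D^2=G^2\gamma^2/(2\mu).$$
In both cases, some fixed $\mathbf U$ gives a risk at least as large as the average. ∎

### B.4 Proof of Theorem 3.3

Put $q:=2N$, $m:=64KN$ and $\Sigma:=\{\pm1,\dots,\pm q\}$. The population is $\Sigma^m$, with uniform weights and the involution $z\mapsto-z$.

**The sampling.** Batch $k$ consists of the rows of a random $N_k\times m$ array. All columns of all arrays are independent. With probability $1/(2q)$, a column repeats a single uniformly random symbol. Otherwise it is a uniformly random sequence of $N_k$ distinct symbols.

Two entries of a column take any given pair of equal values with probability $(2q)^{-2}$. They take any given pair of distinct values with probability
$$\frac{1-1/(2q)}{2q(2q-1)}=(2q)^{-2}.$$
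So the rows are uniform and pairwise independent.

**The features.** Let $J:=[m]\times[q]$, with standard basis vectors $e_{(j,c)}$, and put
$$\phi_z:=m^{-1/2}\sum_{j=1}^m\operatorname{sign}(z_j)\,e_{(j,|z_j|)}.$$
Let $\mathbf Q_z$ set to zero exactly the coordinates in the support of $\phi_z$. Each coordinate is set to zero by a fraction $1/q\le1/(2K)$ of the population, so (7) holds. Since $|J|=128KN^2$, the dimension is as claimed.

**The sample is masked.** Call column $j$ *private* to a nonempty batch $k$ if all rows of that batch have the same entry $c_{kj}$ there, and no row of another batch has entry $\pm c_{kj}$ there. By independence of the batches and a union bound, this has probability at least
$$\frac1{2q}\Big(1-\frac Nq\Big)=\frac1{8N}.$$
The number of columns private to batch $k$ is thus binomial with mean at least $8K$. By Chebyshev's inequality, it falls below $4K$ with probability at most $1/(2K)$. So with probability at least $\frac12$, every nonempty batch $k$ has a set $I_k$ of exactly $4K$ private columns.

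On this event, let $C_k$ be the set of rows of batch $k$, and put
$$u_k:=\frac{\sqrt m}{4K}\sum_{j\in I_k}\operatorname{sign}(c_{kj})\,e_{(j,|c_{kj}|)},$$
with $u_k:=0$ for an empty batch. Privacy implies that the sets $C_k$ are disjoint and that the $u_k$ have disjoint supports. For $z\in C_k$, it also gives $\langle\phi_z,u_l\rangle=1_{(k=l)}$ and $\mathbf Q_zu_k=0$. Finally, $\|u_k\|^2\le m/(4K)=16N$.

The sample is therefore $M$-masked with $M=16KN$. Proposition B.5 applies with $\gamma\ge(KN)^{-a_K}/80$, and gives both claims. ∎

### B.5 Proof of Proposition 3.4

**Upper bound.** In the proof of Lemma A.1, we now have $g=\nabla f(y)$ and
$$f(x)\le f(y)+\langle g,x-y\rangle+\tfrac12\|x-y\|^2.$$
Add (6) and use $\|x-y\|\le\alpha\|\xi\|$ to get
$$P(x)\le P(y)+r(y)+(\alpha+\alpha^2/2)\|\xi\|^2.$$
With $\alpha=N^{1/3}$ and $\mathbb E\|\xi\|^2\le1/N$, the risk is at most
$$\frac1{2\alpha}+\frac{\alpha+\alpha^2/2}N\le2N^{-1/3}.$$

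**Lower bound.** Use the sampling and features of Section B.4 with $K=1$, so that $M=16N$. Take $s_1=1$ and $s_0=s:=(4M)^{-1/3}$. Let $\chi(t):=t^2/2$ for $0\le t\le1$ and $\chi(t):=t-\frac12$ for $t>1$. Define
$$\ell_i(h):=\tfrac13\big(-sh_0-\langle h_1,\phi_i\rangle+\chi(\|\mathbf Q_ih_1\|)\big).$$
This function is convex, $1$-Lipschitz and $1$-smooth, and depends only on $\mathbf A_ih$.

We have $P^*\le\Phi(e)=-s/3$. By (7), on the unit ball,
$$3\Phi(h)\ge-sh_0+\|h_1\|^2/4.$$
If also $\langle h,\eta\rangle=0$, then $h_0\le s\sqrt M\|h_1\|$. Minimizing over $\|h_1\|$ gives $3\Phi(h)\ge-s^4M=-s/4$.

By Lemma B.3, the conditional risk on a masked sample is at least $s/4=N^{-1/3}/16$. The sample is masked with probability at least $\frac12$, which completes the proof. ∎

## C. Markov Case: Proofs of Theorems 4.1 and 4.2

### C.1 A lemma

The following estimate is known (see Chatterjee, 2023). We prove it in the form we need.

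**Lemma C.1.** If $T\ge t_{\rm rel}$, the empirical distribution of a stationary trajectory of length $b\ge1$ has accuracy $\min\{1,4\sqrt{T/b}\}$.

*Proof.* Given $v_i$ as in (2), put $g(i):=v_i-\sum_j\lambda_jv_j$. Norms of functions are taken in $L^2(\lambda)$. Since $\|g\|\le1$, the accuracy is at most $1$, and we may assume that $b\ge T$.

Solve $(\mathbf I-\mathbf W)u=g$ coordinatewise, with $u$ of mean zero. Then $\|u\|\le T$, and
$$\sum_{t=1}^bg(Z_t)=u(Z_1)-u(Z_{b+1})+\sum_{t=1}^b\big(u(Z_{t+1})-\mathbf Wu(Z_t)\big).$$
The terms of the last sum are martingale differences with second moment
$$\|u\|^2-\|\mathbf Wu\|^2=\langle g,u+\mathbf Wu\rangle\le2T.$$
The root mean square of the average is therefore at most $2T/b+\sqrt{2T/b}\le4\sqrt{T/b}$. ∎

### C.2 Proof of Theorem 4.1

Suppose first that the blocks are independent stationary trajectories. Apply Theorem 3.1 and Corollary 3.2 with $c=16T$. The risk is at most
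$$8\cdot2^{3/2}\,GD\,(16T/N_0)^{a_K}\le91\,GD\,(T/N_0)^{a_K}.$$

For the actual blocks, the conditional law of each block given the earlier ones is within $1/N$ of its stationary law in total variation. Coupling them in turn, their joint law is within $(K-1)/N$ of the product law. The excess loss always lies in $[0,2GD]$, so (4) follows.

Under the conditions of (5), we have $N_0\ge N/2$ and $(N/T)^{2^{-K-1}}\le\sqrt2$. Hence $(T/N_0)^{a_K}\le2\sqrt{T/N}$. Also $K-1\le\log_2\log_2N\le\sqrt N$, so the last term of (4) is at most $2GD\sqrt{T/N}$. ∎

### C.3 Proof of Theorem 4.2

Put
$$\kappa:=2/T,\qquad L:=\lceil(1-\delta/2)\kappa\tau\rceil,\qquad m:=8K2^L,\qquad q:=2KmN^2.$$
By assumption, $\kappa\tau\ge32\,\delta^{-2}\ln(8N)$. The population is again $\Sigma^m$, with $\Sigma=\{\pm1,\dots,\pm q\}$ and uniform weights.

**The chain.** At each step, the chain stays put with probability $1-\kappa$. Otherwise it makes a *move*, in which each coordinate is independently redrawn from the uniform law with probability $\frac12$. The transition matrix is symmetric, with eigenvalues $1-\kappa+\kappa2^{-j}$ for $0\le j\le m$. Hence $t_{\rm rel}=2/\kappa=T$.

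Conditionally on every coordinate having been redrawn, the state is exactly uniform. By the Chernoff bound, fewer than $(1-\delta/4)\kappa\tau$ moves occur in $\tau$ steps with probability at most $e^{-\delta^2\kappa\tau/32}$. The distance to uniformity at time $\tau$ is therefore at most
$$e^{-\delta^2\kappa\tau/32}+m2^{-(1-\delta/4)\kappa\tau}\le\frac1{8N}+16K\,2^{-\delta\kappa\tau/4}\le\frac1{8N}+\frac{16N}{(8N)^5}\le\frac1N.$$
So $t_{\rm mix}\le\tau$.

**The features.** Let $J$ be the set of pairs $\{z,-z\}$, and put $\phi_z:=\operatorname{sign}(z_1)\,e_{\{z,-z\}}$. Let $\mathbf Q_z$ set coordinate $\{z',-z'\}$ to zero exactly when $|z_j|=|z'_j|$ for some $j$. Each coordinate is set to zero by a fraction at most $m/q\le1/(2K)$ of the population, so (7) holds.

**The sample is masked.** Extend the trajectory indefinitely. Let $X_0=Z_1$, and let $X_p$ be the state after the $p$th move. Let $R$ be the number of moves up to time $N$, so that $S=\{X_0,\dots,X_R\}$. For $k\in[K]$, call $X_{(k-1)L},\dots,X_{kL-1}$ the $k$th *run*. Each of the following events fails with probability at most $\frac18$.

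1. *$R<KL$.* Both the mean and the variance of $R$ are at most $(1-\delta)K\kappa\tau$, while $KL\ge(1-\delta/2)K\kappa\tau$. By Chebyshev's inequality, the failure probability is at most $4/(\delta^2K\kappa\tau)$.

2. *$R\le8\kappa N$.* This is Markov's inequality.

3. *In each run, some coordinate is constant.* A given coordinate is never redrawn during a given run with probability at least $2^{-L}$, independently of the other coordinates. The failure probability is at most $K(1-2^{-L})^m\le Ke^{-8K}$.

4. *No two sampled states are negatives of each other.* For $t<t'$, the event $Z_{t'}=-Z_t$ requires the first coordinate to be redrawn, with its last redraw giving one particular symbol. This has probability at most $1/(2q)$, and there are fewer than $N^2/2$ pairs.

All four events hold with probability at least $\frac12$. In that case, let $C_k$ consist of the sampled states that occur in run $k$ and in no earlier run, and put
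$$u_k:=\sum_{z\in C_k}\phi_z.$$

By event 1, the sets $C_k$ partition $S$. By event 4, the vectors $\phi_z$, $z\in S$, are orthonormal. So the $u_k$ are mutually orthogonal, and $\langle\phi_z,u_l\rangle=1_{(k=l)}$ for $z\in C_k$. By event 3, $\mathbf Q_zu_k=0$ for $z\in C_k$. By event 2,
$$\sum_k\|u_k\|^2=|S|\le1+16N/T\le17N/T.$$

Thus $S$ is $M$-masked with $M=17N/T$. Proposition B.5(i) gives a worst-case risk of at least
$$\tfrac1{20}\,GD\,(17N/T)^{-a_K}\ge\tfrac1{83}\,GD\,(T/N)^{a_K}.\qquad∎$$
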